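\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\UR}{\mathcal{U}}
\newcommand{\AR}{\mathcal{A}}
\newcommand{\BR}{\mathcal{B}}
\newcommand{\vf}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmax}{\operatorname{Argmax}}
\newcommand{\cq}{\hfill$\diamond$\par\medskip}
\newcommand{\dem}{\noindent\underline{Proof}: }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A calculus proof of the Da Prato--Frankowska invariance theorem for controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Consider a controlled diffusion in $\R^n$ whose coefficients $b$, $\sigma$ and the derivative $D_x\sigma$ are bounded and Lipschitz in the state, uniformly in the control. Da Prato and Frankowska showed that it has the same invariant closed sets as the deterministic control system built on its Stratonovich drift. We prove this theorem, together with the three test function criteria of Buckdahn, Quincampoix, Rainer and Teichmann, from Taylor's formula, Gronwall's lemma and It\^o's formula. The proof needs no Wong--Zakai theorem, no stochastic Taylor expansion and no viscosity solutions.

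\medskip
\noindent\textit{Keywords:} invariant closed set, controlled diffusion, Stratonovich drift, positive maximum principle, distance function.

\noindent\textit{MSC2020:} 93E03, 60H10.

\section{Introduction}
A closed set $K\subset\R^n$ is called invariant for the controlled stochastic system
\begin{equation}\label{sde}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x,
\end{equation}
if every solution that starts in $K$ remains there almost surely, whichever control is applied. The same question can be put to the ordinary system
\begin{equation}\label{ode}
x'(t)=\tilde b(x(t),u(t))+\sigma(x(t),u(t))v(t),\qquad x(0)=x,
\end{equation}
in which $\tilde b$ is the Stratonovich drift and a second, unbounded control $v$ takes the place of the noise. This note gives a short proof that the two questions have the same answer when $b$, $\sigma$ and $D_x\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$.

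For smoother coefficients and no control $u$, the result goes back to Stroock and Varadhan \cite{sv} and to Doss \cite{d}. Criteria of second order for controlled systems were obtained with viscosity solutions (\cite{bg}, \cite{bj}, \cite{bpqr}). The equivalence under the present assumptions is due to Da Prato and Frankowska \cite{df}. Buckdahn, Quincampoix, Rainer and Teichmann \cite{bqrt} found a much shorter proof and formulated the five equivalent assertions stated below. Their argument has three substantial ingredients: a limit theorem of Wong--Zakai type, a stochastic Taylor expansion analysed by means of the L\'evy area, and the representation and comparison theorems for second order Hamilton--Jacobi--Bellman equations. Abi Jaber, Bouchard and Illand \cite{abi} later treated uncontrolled equations with less regular $\sigma$, which we do not cover. They also use the small time behaviour of double stochastic integrals for necessity, and they obtain sufficiency from an existence theorem for martingale problems. Abi Jaber and Tappe \cite{at} have carried that result over to Hilbert spaces.

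We replace these ingredients by two computations. The first leads from the It\^o generator to the Stratonovich drift and is deterministic. If a test function is maximal on $K$ at $x$, we expand it along the flows of $\sigma$ and complete a square. The result is a new test function, on which the generator at $x$ sees only the Stratonovich drift. The second computation leads back from (\ref{ode}) to (\ref{sde}). A single short step of (\ref{ode}) shows that the mollified squared distance to $K$ is a classical Lyapunov function for (\ref{sde}). It\^o's formula then handles all controls at once, and neither the controls nor the solutions of (\ref{sde}) have to be approximated.

Several devices are borrowed. Lemma \ref{lem} and its proof are the classical invariance criterion of Nagumo, Bony and Brezis (see \cite{bo}, \cite{r}). The flows of $\sigma$ are already central in \cite{d} and in \cite{df}, where they are compared with the paths of the diffusion. Non-probabilistic treatments of the drift are known for the related problem of propagation of maxima (\cite{h}, \cite{a}), and a pseudoinverse, that of $\sigma\sigma^*$, enters the drift condition of \cite{abi}. The squared distance is used in \cite{bpqr}, in the viscosity sense. Our short step is the cubature formula of degree three of Lyons and Victoir \cite{lv}. Shifting before mollifying is a form of Krylov's shaking of the coefficients \cite{k}, which Goreac \cite{g} has applied to boundary avoidance. What we contribute is the two computations and the resulting proof; the theorem itself is that of \cite{df} and \cite{bqrt}.

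\section{Main Theorem}
The assumptions are those of \cite{bqrt}. The control set $U$ is a compact metric space. The maps $b:\R^n\times U\to\R^n$ and $\sigma:\R^n\times U\to\R^{n\times d}$ are continuous, $\sigma$ is differentiable in $x$, and $b$, $\sigma$, $D_x\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$. With $\sigma^1,\dots,\sigma^d$ the columns of $\sigma$, the Stratonovich drift
\[
\tilde b(x,u)=b(x,u)-\frac12\sum_{i=1}^d D_x\sigma^i(x,u)\,\sigma^i(x,u)
\]
is then also bounded and Lipschitz in $x$, uniformly in $u$. For a matrix $S$ we write $S^*$ for the transpose and $|S|^2=\tr(SS^*)$.

The process $W$ is a $d$-dimensional Brownian motion, and $\UR$ is the set of $U$-valued processes that are progressively measurable for its augmented filtration. For $u\in\UR$, the strong solution of (\ref{sde}) is written $X^{x,u}$. For $u\in\AR:=L^\infty([0,\infty),U)$ and $v\in\BR:=L^1_{loc}([0,\infty),\R^d)$, the solution of (\ref{ode}) is written $x^{x,u,v}$. The operators attached to the two systems act on $\vf\in C^2=C^2(\R^n,\R)$ by
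\begin{align*}
\LR_{x,u}\vf&=\langle b(x,u),D\vf(x)\rangle+\tfrac12\tr\big(D^2\vf(x)\,\sigma(x,u)\sigma^*(x,u)\big),\\
\LR'_{x,u}\vf&=\langle\tilde b(x,u),D\vf(x)\rangle .
\end{align*}
Throughout, $K\subset\R^n$ is closed and non-empty, $d_K$ is the distance to $K$, and $\argmax_K\vf$ is the set of points of $K$ at which $\vf|_K$ is maximal.

\begin{definition}
The set $K$ is {\em invariant for (\ref{sde})} if $P[X^{x,u}_t\in K]=1$ whenever $x\in K$, $u\in\UR$ and $t\ge0$. It is {\em invariant for (\ref{ode})} if $x^{x,u,v}(t)\in K$ whenever $x\in K$, $u\in\AR$, $v\in\BR$ and $t\ge0$.
\end{definition}

\begin{theorem}[\cite{df}, \cite{bqrt}]
Under the above assumptions, a)--e) are equivalent.
\begin{enumerate}
\item[a)] $K$ is invariant for (\ref{sde}).
\item[b)] Whenever $\vf\in C^2$, $x\in\argmax_K\vf$ and $u\in U$,
\[
\LR_{x,u}\vf\le0\qquad\text{and}\qquad\sigma^*(x,u)D\vf(x)=0 .
\]
\item[c)] Whenever $\vf\in C^2$, $x\in\argmax_K\vf$ and $u\in U$,
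\[
\LR'_{x,u}\vf\le0,\qquad\sigma^*(x,u)D\vf(x)=0,
\]
and the $d\times d$ matrix $A$ with entries
\[
a_{ij}=\big\langle\sigma^i(x,u),\,D_x\langle\sigma^j(\cdot,u),D\vf(\cdot)\rangle(x)\big\rangle
\]
is symmetric and negative semidefinite.
\item[d)] $K$ is invariant for (\ref{ode}).
\item[e)] Whenever $\vf\in C^2$ and $x\in\argmax_K\vf$,
\[
\sup_{u\in U,\ v\in\R^d}\big\{\LR'_{x,u}\vf+\langle\sigma(x,u)v,D\vf(x)\rangle\big\}\le0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}\rm
i) The product rule gives $a_{ii}=\langle D_x\sigma^i\,\sigma^i,D\vf\rangle+\langle D^2\vf\,\sigma^i,\sigma^i\rangle$, so that
\begin{equation}\label{trace}
\LR'_{x,u}\vf=\LR_{x,u}\vf-\tfrac12\tr A .
\end{equation}
ii) Let $x\in K$ be a local maximum point of $\vf|_K$, and let $\chi\ge0$ be smooth, equal to $1$ near $x$ and supported in a small enough ball around $x$. Then $\chi\cdot(\vf-\vf(x))$ has compact support, has the same derivatives as $\vf$ at $x$, and is maximal on $K$ at $x$. Hence each of the two conditions in b) need only be checked for compactly supported $\vf$, and it then holds at local maxima too.
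\end{remark}

The only auxiliary result is the following classical criterion, which will be used twice.

\begin{lemma}\label{lem}
Let $F:[0,\infty)\times\R^n\to\R^n$ satisfy $|F(t,x)-F(t,y)|\le\ell(t)|x-y|$ with $\ell\in L^1_{loc}([0,\infty))$. Suppose that $\langle F(t,y),D\vf(y)\rangle\le0$ for all $t\ge0$, $\vf\in C^2$ and $y\in\argmax_K\vf$. Then every locally absolutely continuous solution of $x'(t)=F(t,x(t))$ with $x(0)\in K$ stays in $K$.
\end{lemma}

\dem
The function $r(t)=d_K^2(x(t))$ is locally absolutely continuous. Take $t>0$ at which $r$ is differentiable and the equation holds, and let $y\in K$ be nearest to $x(t)$. Since $y$ maximizes $-|x(t)-\cdot\,|^2$ on $K$, we have $\langle F(t,y),x(t)-y\rangle\le0$. Moreover $r(s)\le|x(s)-y|^2$ for all $s$, with equality at $s=t$, so both sides have the same derivative at $t$. Thus
\[
r'(t)=2\langle F(t,x(t)),x(t)-y\rangle\le2\langle F(t,x(t))-F(t,y),x(t)-y\rangle\le2\ell(t)r(t).
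\]
This holds for almost every $t$ and $r(0)=0$, so $r\equiv0$ by Gronwall's lemma.
\cq

\noindent{\bf Proof of the Theorem.} We go once around the cycle
\[
\text{a)}\ \Longrightarrow\ \text{b)}\ \Longrightarrow\ \text{c)}\ \Longrightarrow\ \text{e)}\ \Longrightarrow\ \text{d)}\ \Longrightarrow\ \text{a)}.
\]
When $u\in U$ is fixed, we also regard it as a constant control and omit it from $b$, $\tilde b$ and $\sigma$.

\begin{itemize}
\item a) $\Rightarrow$ b): Fix $u\in U$, $\vf\in C^2$ and $x\in\argmax_K\vf$, and put $X=X^{x,u}$. If $\vf$ has compact support, It\^o's formula and dominated convergence give
\[
0\ge\frac1t\,E[\vf(X_t)-\vf(x)]=E\Big[\frac1t\int_0^t\LR_{X_s,u}\vf\,ds\Big]\longrightarrow\LR_{x,u}\vf\qquad(t\searrow0).
\]
By Remark \ref{rem}, the inequality $\LR_{x,u}\vf\le0$ holds without the restriction on the support. Applied to $e^{\lambda\vf}$ with $\lambda>0$, it becomes
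\[
\LR_{x,u}\vf+\frac\lambda2\,|\sigma^*(x)D\vf(x)|^2\le0 .
\]
Letting $\lambda\to\infty$ shows that $\sigma^*(x)D\vf(x)=0$.

\item b) $\Rightarrow$ c): Fix $u\in U$, $\vf\in C^2$ and $x\in\argmax_K\vf$. After a translation, $x=0$ and $\vf(0)=0$. The map $g=\sigma^*D\vf:\R^n\to\R^d$ is $C^1$, and $g(0)=0$ by b). With $G=Dg(0)$ and $S=\sigma(0)$, the definition of $A$ reads $A^*=GS$.

\emph{Expansion along the flows of $\sigma$.} For $y\in\R^n$ and $w\in\R^d$ put $\Phi(y,w)=\gamma(1)$, where $\gamma'=\sigma(\gamma)w$ and $\gamma(0)=y$. By the second condition in b), Lemma \ref{lem} applies to the field $\sigma(\cdot)w$. Hence
\begin{equation}\label{stay}
\Phi(y,w)\in K\quad\text{and}\quad\vf(\Phi(y,w))\le0\qquad\text{for all }y\in K,\ w\in\R^d .
\end{equation}
As $(y,w)\to0$ we have $\gamma(t)=y+tSw+o(|y|+|w|)$, and therefore $g(\gamma(t))=Gy+tA^*w+o(|y|+|w|)$, uniformly in $t\in[0,1]$. Integrating $\frac{d}{dt}\vf(\gamma(t))=\langle g(\gamma(t)),w\rangle$ yields
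\begin{equation}\label{exp}
\vf(\Phi(y,w))=\vf(y)+\langle Gy,w\rangle+\tfrac12\langle Aw,w\rangle+o(|y|^2+|w|^2).
\end{equation}

\emph{The matrix $A$.} Let $v,w\in\R^d$ and $t\to0$. The point $y_t=\Phi(0,tv)=tSv+o(t)$ lies in $K$, and $\vf(y_t)=\frac{t^2}2\langle Av,v\rangle+o(t^2)$ by (\ref{exp}). Using (\ref{stay}) and (\ref{exp}) at $(y_t,tw)$ and dividing by $t^2$, we obtain in the limit
\[
q(v,w):=\tfrac12\langle Av,v\rangle+\langle A^*v,w\rangle+\tfrac12\langle Aw,w\rangle\le0 .
\]
Since $q(v,-v)=0$, the function $q(v,\cdot)$ is maximal at $-v$. Its gradient there, which is $\frac12(A^*-A)v$, must vanish. So $A$ is symmetric, and it is negative semidefinite because $q(v,0)\le0$.

\emph{The drift.} Let $A^+$ be the symmetric matrix obtained from $A$ by inverting its non-zero eigenvalues, so that $AA^+A=A$ and $A^+AA^+=A^+$. The choice $w=-A^+Gy$ in (\ref{stay}) and (\ref{exp}) gives
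\[
\vf(y)-\tfrac12\langle A^+Gy,Gy\rangle\le o(|y|^2)\qquad(y\in K,\ y\to0).
\]
For every $\eps>0$, the $C^2$ function
\[
\psi(y)=\vf(y)-\tfrac12\langle A^+Gy,Gy\rangle-\eps|y|^2
\]
therefore has a local maximum on $K$ at $0$. Now $D\psi(0)=D\vf(0)$ and $S^*G^*A^+GS=AA^+A=A$. So b), Remark \ref{rem} and (\ref{trace}) give
\[
0\ge\LR_{0,u}\psi=\LR_{0,u}\vf-\tfrac12\tr A-\eps|S|^2=\LR'_{0,u}\vf-\eps|S|^2 .
\]
Letting $\eps\to0$ completes the proof of c).

\item c) $\Rightarrow$ e): In the supremum, the first term is non-positive and the second is zero.

\item e) $\Rightarrow$ d): Apply Lemma \ref{lem} to $F(t,y)=\tilde b(y,u(t))+\sigma(y,u(t))v(t)$, with $\ell(t)$ a constant multiple of $1+|v(t)|$.

\item d) $\Rightarrow$ a): For $\eps>0$, let $\rho_\eps$ be a smooth probability density supported in $\{|z|\le\eps\}$, and define the smooth positive function
\[
V_\eps(x)=\int\big(d_K^2(x-z)+\eps^2\big)\rho_\eps(z)\,dz .
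\]
Let $\Lambda$ be a Lipschitz constant in $x$ for $b$ and $\sigma$, valid for all $u$, and put $C=4\Lambda+2\Lambda^2$. We shall show that
\begin{equation}\label{lyap}
\LR_{x,u}V_\eps\le C\,V_\eps(x)\qquad\text{for all }x\in\R^n,\ u\in U,\ \eps>0 .
\end{equation}

\emph{One step of (\ref{ode}).} Fix $u\in U$. For $h\in(0,1]$ and $\xi\in\{-1,1\}^d$, put $Z_h(x)=x^{x,u,v}(h)$ with $v\equiv\xi/\sqrt h$. We write $E_\xi$ for the average over the $2^d$ values of $\xi$, so that $E_\xi[\xi_i]=0$ and $E_\xi[\xi_i\xi_j]=\delta_{ij}$. The curve $\gamma(t)=x^{x,u,v}(ht)$, $t\in[0,1]$, solves
\[
\gamma'=h\,\tilde b(\gamma)+\sqrt h\,\sigma(\gamma)\xi ,
\]
whence $\gamma(t)=x+t\sqrt h\,\sigma(x)\xi+O(h)$. Insert this into the right-hand side and integrate. Since $\tilde b$ and $D_x\sigma$ are Lipschitz, we find, uniformly in $x$,
\begin{equation}\label{step}
Z_h(x)=x+\sqrt h\,\sigma(x)\xi+h\,\beta(x,\xi)+O(h^{3/2}),
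\end{equation}
where $\beta=\tilde b+\frac12\sum_{i,j}\xi_i\xi_j\,D_x\sigma^j\,\sigma^i$ is bounded and $E_\xi[\beta(x,\xi)]=b(x)$. By Taylor's formula, for fixed $x$ and $\eps$,
\begin{equation}\label{gen}
E_\xi[V_\eps(Z_h(x))]=V_\eps(x)+h\,\LR_{x,u}V_\eps+o(h)\qquad(h\searrow0).
\end{equation}

\emph{Proof of (\ref{lyap}).} Keep $x$ and $\eps$ fixed. Given $|z|\le\eps$, let $y\in K$ be nearest to $x-z$ and put $p=x-z-y$. Then $|p|=d_K(x-z)$ and $|x-y|\le|p|+\eps$. By d), $Z_h(y)\in K$ for every $\xi$. Using (\ref{step}) at $x$ and at $y$, we get
\begin{align*}
E_\xi\big[d_K^2&(Z_h(x)-z)\big]\le E_\xi\big[|Z_h(x)-z-Z_h(y)|^2\big]\\
&=|p|^2+h\big(2\langle p,b(x)-b(y)\rangle+|\sigma(x)-\sigma(y)|^2\big)+O(h^{3/2})\\
&\le d_K^2(x-z)+Ch\big(d_K^2(x-z)+\eps^2\big)+O(h^{3/2}).
\end{align*}
The remainder is uniform in $z$, because $|p|\le d_K(x)+\eps$, and the final bound does not involve $y$. Adding $\eps^2$ and integrating against $\rho_\eps(z)\,dz$ gives
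\[
E_\xi[V_\eps(Z_h(x))]\le(1+Ch)V_\eps(x)+O(h^{3/2}).
\]
Comparison with (\ref{gen}) proves (\ref{lyap}).

\emph{Conclusion.} Now let $u\in\UR$ be any control process and $X=X^{x,u}$. By It\^o's formula and (\ref{lyap}), $e^{-Ct}V_\eps(X_t)$ is a positive local supermartingale, so $E[V_\eps(X_t)]\le e^{Ct}V_\eps(x)$. As $\eps\to0$, $V_\eps$ tends to $d_K^2$ pointwise, and Fatou's lemma yields
\[
E\big[d_K^2(X_t)\big]\le e^{Ct}\,d_K^2(x),\qquad t\ge0 .
\]
For $x\in K$ the right-hand side vanishes, which is a).
\cq
\end{itemize}

\end{document}
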